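# Benign Overfitting under Fast Spectral Decay: Designing a Kernel Layer by Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-norm interpolation of noisy labels with a fixed kernel in a fixed dimension. We construct an infinitely differentiable kernel, with eigenvalues decaying as fast as we wish, whose interpolant is consistent. We also construct bounded kernels with prescribed power-law or faster spectra whose expected excess risk tends to zero. This disproves, for the true risk, the heuristic that power-law decay gives tempered overfitting and faster decay gives catastrophic overfitting. The smoothness cannot be raised to analyticity: no real-analytic kernel overfits benignly.

## 1 Introduction

A learning rule overfits benignly if it fits noisy labels exactly and still approaches the Bayes risk. For kernel interpolation in a fixed dimension, most known results are negative. The interpolant is inconsistent for the Laplace kernel [18], for various Sobolev kernels [7, 11], and for many translation-invariant kernels on grids [4]. Haas et al. [11] obtained consistency by changing the kernel with the sample size, so that it develops ever sharper spikes.

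The usual explanation is spectral. For independent sub-Gaussian features, Bartlett et al. [1] showed that benign overfitting requires extremely slow eigenvalue decay. Mallinar et al. [17] analyzed an approximate risk formula, in which the eigenfunctions of the kernel are replaced by Gaussian features. They proposed that power-law decay gives *tempered* overfitting (a positive, finite limiting excess risk) and that any faster decay gives *catastrophic* overfitting (a diverging risk). They left a complete proof as an open problem. Zhou et al. [22] characterized the three regimes for the approximate formula.

For the true risk, the following questions remain:

- Can one fixed, infinitely differentiable kernel overfit benignly in a fixed dimension?
- Does some upper bound on the eigenvalues rule out benign overfitting?
- Does some degree of smoothness rule it out?

We show that the answers are yes, no, and yes.

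**Our Contribution.** Given any positive sequence $(a_i)$, we construct a $C^\infty$ kernel on $[0,1]^d$ with eigenvalues $\lambda_i\le a_i$ whose interpolant is consistent (Theorem 4). The same kernel works for every input density bounded above and below and every response with bounded conditional second moment. With piecewise constant features we obtain convergence of the *expected* risk, which is the quantity used in [17]. In that case we can also prescribe the spectrum, for example $\lambda_i\sim i^{-\alpha}$ or $\lambda_i\sim i^{-\log i}$ (Theorem 8). Conversely, interpolation with a real-analytic kernel is inconsistent for every input density and every regression function (Theorem 1).

The construction builds on the idea of Chen, Min, Belkin and Karbasi [8]. They design a risk curve by appending independent features one at a time, choosing each scale after all earlier ones. A feature of tiny variance produces a descent. A feature that can be almost invisible on the training set, yet large on the test point, produces an ascent.

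Their sample size is fixed, whereas we must control all large sample sizes with one kernel. We append *layers* of tiny features that depend on a rapidly oscillating function of the input, which serves as a new independent coordinate. Each layer acts as a ridge until the sample exhausts it, and then it causes an ascent. We split that ascent into $M$ ascents at widely separated sample sizes, each confined to a fraction $1/M$ of the input space.

## 2 Related Work

**Interpolation in Fixed Dimension.** Besides [4, 7, 11, 18], Li et al. [15] exclude polynomial rates for many kernels with power-law spectra, and Karhadkar et al. [13] prove harmful overfitting in Sobolev spaces. Medvedev et al. [16] study the Gaussian kernel under the Gaussian universality ansatz. Holzmüller [12] proves a lower bound near the interpolation threshold of nondegenerate finite-dimensional feature maps, including analytic ones. Theorem 1 concerns infinitely many features and assumes nothing about eigenfunctions. Outside minimum-norm methods, consistent interpolation goes back at least to the Hilbert kernel estimate [10].

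**Spectral Criteria.** Barzilai and Shamir [3] explain why independence assumptions fail for common kernels. Cheng et al. [9] find that dependent features can make overfitting worse than the spectrum predicts. We show that they can also make it benign.

**Implicit Regularization.** That many small features act as a ridge penalty is well known [2, 14]. It underlies the spiky-smooth kernel sequences of [4, 11], and Lemma 5 is a version of it. The new step here is to replace one implicit ridge by an arbitrarily smaller one while keeping the risk small at every intermediate sample size.

## 3 Preliminaries and Problem Formulation

**Notation.** Let $\Omega=[0,1]^d$. We write $\operatorname{vol}$ for Lebesgue measure and $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the $L^2(\operatorname{vol})$ norm of a function or the norm of an operator, and $\operatorname{dist}$ refers to $L^2(\operatorname{vol})$. Kernels are bounded, measurable and positive semidefinite. The norm of the reproducing kernel Hilbert space (RKHS) of $K$ is $\|\cdot\|_K$. The eigenvalues of its integral operator under a given input law are $\lambda_1\ge\lambda_2\ge\cdots$.

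**Distributions.** For $L\ge1$, let $\mathcal P_L$ be the set of laws of $(X,Y)\in\Omega\times\mathbb R$ such that $X$ has a density with values in $[1/L,L]$ and $\mathbb E[Y^2\mid X]\le L$. Let $\mathcal P=\bigcup_L\mathcal P_L$ and $m(x)=\mathbb E[Y\mid X=x]$.

**Problem Setup.** The training pairs $(X_i,Y_i)_{i\le n}$ and the test pair $(X,Y)$ are i.i.d. We call $\mathbf X=(X_1,\dots,X_n)$ the *design* and write $\mathbb E'$ for expectation given $\mathbf X$. With $G=K(\mathbf X,\mathbf X)$, the ridgeless estimator is
$$\hat f_n=S_K\mathbf Y,\qquad S_Ky=K(\cdot,\mathbf X)G^+y=\sum_{i}\beta_i(\cdot)\,y_i .$$
It is the least squares solution of minimum RKHS norm, and it interpolates when $G$ is invertible. Multiplying $K$ by a positive constant does not change it.

For a design-dependent linear map $S:\mathbb R^n\to L^2(\operatorname{vol})$, define the conditional excess risk
$$R_n(S)=\mathbb E'\int (S\mathbf Y-m)^2\,dP_X .$$
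The estimator is *consistent* if $\int(\hat f_n-m)^2dP_X\to0$ in probability. By Markov's inequality, this holds whenever $R_n(S_K)\to0$ in probability.

**Power Function.** Let
$$p_n(x)=\sup\{f(x)^2:\ \|f\|_K\le1,\ f(X_1)=\dots=f(X_n)=0\}.$$
Adding sample points cannot increase it. When $G$ is invertible, $p_n(x)=K(x,x)-K(x,\mathbf X)G^{-1}K(\mathbf X,x)$.

## 4 Analytic Regime

We begin with the regime in which no design of the kernel can succeed.

**Theorem 1** (Proof in Section 4.1). *Let $X$ have a density, and let $Y=m(X)+\xi$, where $\xi\sim\mathcal N(0,\eta^2)$ is independent of $X$ and $\eta>0$. Suppose that $G$ is almost surely invertible for every $n$. Suppose also that $K$ is real-analytic on $O\times O$ for some open set $O\subset\Omega$ with $P_X(O)>0$. Then $\hat f_n(X)-m(X)$ does not tend to zero in probability. In particular, $\hat f_n$ is inconsistent.*

The proof uses two facts about the power function. The first holds for any kernel: vanishing variance forces the power function to vary slowly with $n$.

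**Lemma 2** (Proof in Appendix B.1). *Suppose that $G$ is almost surely invertible for every $n$ and that $\sum_i\beta_i(X)^2\to0$ in probability. Then $p_{Mn}(X)/p_n(X)\to1$ in probability for every integer $M\ge2$.*

The second says that, for an analytic kernel, the power function decays quickly and its smallness propagates.

**Lemma 3** (Proof in Appendix B.2). *Under the assumptions of Theorem 1, after rescaling $K$, there is a cube $Q$ with $P_X(Q)>0$ such that the following hold.*

*(a) If $\|f\|_K\le1$, then $\sup_Q|f|\le1/2$. For every measurable $E\subset Q$ with $P_X(E\mid Q)\ge1/2$ and every integer $\ell\ge0$,*
$$\sup_Q|f|\le(16d)^\ell\sup_E|f|+2^{-\ell}.$$

*(b) With probability tending to one, $\sup_Q\sqrt{p_n}\le2^{\,1-n^{1/(2d)}}$.*

### 4.1 Proof of Theorem 1

Suppose that $\hat f_n(X)-m(X)\to0$ in probability. Given $\mathbf X$ and $X$, this error is Gaussian with variance $\eta^2\sum_i\beta_i(X)^2$. Hence $\sum_i\beta_i(X)^2\to0$ in probability, and Lemma 2 applies.

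Put $Z_n=-\log_2\sup_Q\sqrt{p_n}$. Then $1\le Z_n<\infty$ almost surely, by Lemma 3(a) and because $p_n(X)>0$ almost surely.

Fix an integer $M\ge2$. By Lemma 2 and Markov's inequality, the set $E=\{x\in Q:p_n(x)\le4p_{2Mn}(x)\}$ satisfies $P_X(E\mid Q)\ge1/2$ with probability tending to one. On this event, apply Lemma 3(a) to the functions that vanish at $X_1,\dots,X_n$, with $c=\log_2(32d)$ and $\ell=\lfloor Z_{2Mn}/c\rfloor$. We obtain
$$2^{-Z_n}\le2(16d)^\ell2^{-Z_{2Mn}}+2^{-\ell}\le3\cdot2^{-\ell}.$$
Thus $Z_{2Mn}\le c(Z_n+3)\le4cZ_n$ with probability tending to one.

Let $z_n$ be a median of $Z_n$. We use the amplification argument of Bollobás and Thomason [5]. Splitting the sample in half shows that $Z_{2Mn}$ dominates the maximum of two independent copies of $Z_{Mn}$. Hence $\mathbb P(Z_{2Mn}\ge z_{Mn})\ge3/4$. Since also $\mathbb P(Z_n\le z_n)\ge1/2$, we conclude that
$$z_{Mn}\le4c\,z_n\quad\text{for all large }n.$$
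Therefore $z_{M^jn}\le(4c)^jz_n$ for a fixed large $n$ and all $j$. Lemma 3(b) gives $z_{M^jn}\ge(M^jn)^{1/(2d)}-1$ for large $j$. Taking $M>(4c)^{2d}$ gives a contradiction. ∎

## 5 Non-Analytic Regime

Our main theorem shows that neither infinite differentiability nor fast spectral decay is an obstruction.

**Theorem 4** (Smooth kernel). *Let $d\ge1$ and let $(a_i)$ be any positive sequence. There is a strictly positive definite kernel $K\in C^\infty(\Omega\times\Omega)$ such that:*

*(a) $\lambda_i\le a_i$ for all $i$, under every input law;*

*(b) $R_n(S_K)\to0$ in probability for every $P\in\mathcal P$.*

**Remark 1.** The estimator is the exact minimum-norm interpolant. It is not clipped, and $K$ depends on neither $n$ nor $P$. For labels in $\{-1,1\}$, part (b) implies that the expected classification error of $\operatorname{sign}\hat f_n$ tends to the Bayes error.

We now set up the tools. Let $K$ be a kernel of finite rank whose RKHS $V$ contains the constants. A *layer* is another finite-rank kernel $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$. The *two-stage fit* is $S_{K,k}y=u+\langle c,\Phi\rangle$, where $u\in V$ and $c$ are chosen as follows. First minimize the residual sum of squares. Among the minimizers, minimize $|c|$. Break any remaining tie by minimizing $\|u\|_K$.

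The next lemma describes the effect of appending features of small amplitude.

**Lemma 5** (Proof in Appendix C.1). *Fix a design and a finite-rank kernel $K$.*

*(a) For every layer $k$, we have $S_{K+\rho k}\to S_{K,k}$ as $\rho\downarrow0$.*

*(b) Let $0<\rho\le\delta\le1/4$. If a kernel $H$ satisfies $\|H(\mathbf X,\mathbf X)-I\|\le2\delta$ and $\sum_i\|H(\cdot,X_i)\|^2\le4\delta^2$, then*
$$\|S_{K+\rho H}-S_K\|\le4\delta\big(1+\|S_K\|(1+\|G^+\|)\big).$$

A layer has two jobs. It must act as a ridge at small sample sizes, and it must keep the risk small at all larger ones.

- It is **$(n_0,\delta)$-spiky** if, for each $n\le n_0$, outside a set of designs of volume at most $\delta$,
$$\|k(\mathbf X,\mathbf X)-I\|\le\delta,\qquad\sum_i\|k(\cdot,X_i)\|^2\le\delta^2.$$
- It is **$(n_*,\varepsilon)$-safe** over $K$ if, for all $n\ge n_*$, $L\le1/\varepsilon$ and $P\in\mathcal P_L$,
$$\mathbb E\min\{1,R_n(S_{K,k})\}\le130L^3\operatorname{dist}(m,V)^2+\varepsilon .$$

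The following is the key technical result. Its threshold $n_*$ does not depend on $n_0$ or $\delta$, which is what allows layers to be stacked.

**Theorem 6** (Proof in Appendix C.2). *Let $V\subset C^\infty(\Omega)$ and $0<\varepsilon\le1/2$. There is $n_*=n_*(V,\varepsilon)$ such that, for all $n_0$ and $\delta>0$, some smooth layer is both $(n_0,\delta)$-spiky and $(n_*,\varepsilon)$-safe over $K$. The span of its features contains all polynomials of degree at most $1/\varepsilon$.*

**Proof of Theorem 4.** Let $\varepsilon_j=2^{-j}$ and $K_0\equiv1$. Let $V_0$ be the constants and $n_1=n_*(V_0,\varepsilon_1)$. Given $K_{j-1}$, its RKHS $V_{j-1}$, and $n_j$, we make three choices.

1. Choose $0<\delta_j\le\varepsilon_j^{n_j+1}$ so small that, for each $n\le n_j$, the bound of Lemma 5(b) for $K_{j-1}$ and $\delta_j$ is at most $\varepsilon_j/\sqrt n$ outside a set of designs of volume $\varepsilon_j^{n+1}$. This is possible because the bound is $\delta_j$ times a finite function of the design.

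2. Use Theorem 6 to choose a layer $k_j$ that is $(n_j,\delta_j)$-spiky and $(n_j,\varepsilon_j)$-safe over $K_{j-1}$. Let $V_j$ be the sum of $V_{j-1}$ and the span of its features. Choose $n_{j+1}>\max\{n_j,n_*(V_j,\varepsilon_{j+1})\}$.

3. Set $K_j=K_{j-1}+\rho_jk_j$, where $0<\rho_j\le\delta_j$ is so small that $\rho_j\|k_j\|_{C^j}\le2^{-j}$ and
$$\rho_j\sup|k_j|\le2^{-j}\min\Big\{1,\ \min_{i\le\dim V_j}a_i,\ \min_{1\le l<j}\frac{\rho_l\delta_l}{n_l}\Big\}.\tag{1}$$
By Lemma 5(a), we may also require that, for each $n\le n_{j+1}$,
$$\|S_{K_j}-S_{K_{j-1},k_j}\|\le\varepsilon_j/\sqrt n\tag{2}$$
outside a set of designs of volume $\varepsilon_j^{n+1}$.

The kernel $K=\lim K_j$ is smooth and bounded by 2. It is strictly positive definite because $\bigcup_jV_j$ contains all polynomials.

If $\dim V_{j-1}<i\le\dim V_j$, then the min-max principle and (1) give $\lambda_i\le\sup|K-K_{j-1}|\le a_i$. This covers every $i\ge2$, and $1\le\lambda_1\le2$. A final multiplication of $K$ by $\min\{1,a_1/2\}$, which does not affect the estimator, gives (a).

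For (b), let $P\in\mathcal P_L$ and $n_j\le n<n_{j+1}$, with $j$ so large that $L\le1/\varepsilon_j$. Write $K=K_j+\rho_{j+1}H$. By (1),
$$\sup|H-k_{j+1}|\le\delta_{j+1}/n_{j+1}.$$
Since $k_{j+1}$ is spiky, $H$ satisfies the hypotheses of Lemma 5(b) with $\delta=\delta_{j+1}$ outside a set of designs of volume $\delta_{j+1}$. Together with step 1 and (2), this gives
$$\|S_K-S_{K_{j-1},k_j}\|\le2\varepsilon_j/\sqrt n$$
outside a set of volume $3\varepsilon_j^{n+1}$. That set has probability at most $3L^n\varepsilon_j^{n+1}\le3\varepsilon_j$.

Outside it, $\mathbb E'|\mathbf Y|^2\le nL$ gives $R_n(S_K)\le2R_n(S_{K_{j-1},k_j})+8L^2\varepsilon_j^2$. Since $k_j$ is safe,
$$\mathbb E\min\{1,R_n(S_K)\}\le260L^3\operatorname{dist}(m,V_{j-1})^2+5\varepsilon_j+8L^2\varepsilon_j^2 .$$
The right side tends to zero because $\bigcup_jV_j$ is dense in $L^2$. ∎

**Expected risk setting.** Theorem 4 does not control the expected squared risk, to which rare designs may contribute heavily. Piecewise constant layers obey a maximum principle, which removes this difficulty.

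**Theorem 7** (Proof in Appendix C.4). *Let $V$ consist of the functions that are constant on the cells of a finite partition of $\Omega$ into boxes, and let $0<\varepsilon\le1/2$. There is $n_*=n_*(V,\varepsilon)$ with the following property. For all $n_0$ and $\delta>0$, the partition has a finite refinement into boxes $B$ of diameter at most $\varepsilon$ such that*
$$k(x,x')=\sum_B\mathbf 1_B(x)\mathbf 1_B(x')$$
*is $(n_0,\delta)$-spiky and $(n_*,\varepsilon)$-safe over $K$.*

**Theorem 8** (Expected risk). *For each of the following requirements, there is a bounded kernel satisfying it whose ridgeless estimator interpolates almost surely and has $\mathbb E\int(\hat f_n-m)^2dP_X\to0$ for every $P\in\mathcal P$.*

*(a) $\lambda_i\le a_i$ under every input law, where $(a_i)$ is any given positive sequence.*

*(b) $\lambda_i/\mu_i\to1$ under the uniform law, where $(\mu_i)$ is any given positive, nonincreasing, summable sequence with $\mu_{i+1}/\mu_i\to1$.*

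**Proof.** (a) Repeat the proof of Theorem 4 with the layers of Theorem 7, omitting the $C^j$ condition. The partitions are nested and their diameters tend to zero. Hence $K$ is strictly positive definite, $\bigcup_jV_j$ is dense, and $R_n(S_K)\to0$ in probability.

The interpolant of a vector $y$ is $\lim_jf_j$, where $f_{-1}=0$ and $f_j\in V_j$. Subject to interpolation, these functions minimize
$$\sum_{j\ge0}\rho_j^{-1}\sum_B\big((f_j-f_{j-1})|_B\big)^2,$$
where $\rho_0=1$ and $B$ ranges over the $j$th partition. Truncating every $f_j$ at $\pm\max_i|y_i|$ preserves interpolation and increases no term. By uniqueness, $|S_Ky|\le\max_i|y_i|$ everywhere.

Thus $\sum_i|\beta_i(x)|\le1$, so $R_n(S_K)\le4L$ on $\mathcal P_L$. Bounded convergence proves (a).

(b) Normalize $\sum_i\mu_i=1$ and cut $\Omega$, up to a null set, into slabs of volumes $\mu_i$. On each slab place an affine copy of a kernel from (a), normalized so that its top eigenvalue under the uniform law on the slab is 1. Let the kernel vanish between different slabs. Before its final rescaling, each kernel in (a) has $\lambda_1\ge1$ and is bounded by 2. So the new kernel is bounded, and its spectrum consists of the $\mu_i$ and countably many extra eigenvalues, each as small as we wish.

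Choose increasing integers $q_l>l$ such that $\mu_{i-l}\le(1+1/l)\mu_i$ for $i\ge q_l$. Enumerate the extra eigenvalues and make the $l$th smaller than $\mu_{q_l}$. For $q_l\le i<q_{l+1}$, at most $l$ of them exceed $\mu_i$. Hence $\mu_i\le\lambda_i\le\mu_{i-l}$, and $\lambda_i/\mu_i\to1$.

The interpolation problem separates over the slabs. For $P\in\mathcal P_L$, the rescaled conditional law on each slab lies in $\mathcal P_{L^2}$, and the number of sample points in the slab tends to infinity. The expected risk conditional on each slab therefore tends to zero, and it is at most $4L$. Dominated convergence over the slabs finishes the proof. ∎

**Remark 2** (Failure of Gaussian universality). Gaussian features with these spectra behave differently. Put $T_i=\sum_{l>i}\lambda_l$. By [1, Theorem 4], their expected excess risk is at least a constant times $\eta^2\min\{1,i_*/n\}$, where $i_*=\min\{i:T_i\ge bn\lambda_{i+1}\}$ and $b>1$ is a constant. Vanishing risk forces $i_*=o(n)$, and then $T_{\lfloor n/2\rfloor}\ge T_{i_*}/2$. Iterating gives $T_n\ge n^{-o(1)}$, which fails whenever $\lambda_i=O(i^{-\alpha})$ with $\alpha>1$. Theorem 8 is compatible with the theorems of [17, 22] about the approximate formula. It shows that their conclusions do not transfer to general kernels.

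## 6 Conclusion

A fixed smooth kernel can overfit benignly in a fixed dimension, and no upper bound on its eigenvalues prevents this. Analyticity does prevent it. A spectral classification of overfitting therefore needs assumptions on the eigenfunctions.

The construction uses widely separated scales and gives no useful convergence rate. We leave open whether a $C^\infty$ kernel can have vanishing expected squared risk for the uniform law on a cube.

## A Two Standard Lemmas

**Lemma 9.** *Let $\xi_1,\dots,\xi_\nu$ be independent random vectors with $|\xi_i|^2\le A$ and $\mathbb E\xi_i\xi_i^\top\succeq aI$. Then $\sum_i\xi_i\xi_i^\top\succeq(a\nu/2)I$ with probability at least $1-4A^2/(a^2\nu)$.*

*Proof.* The centered sum has expected squared Frobenius norm at most $\nu A^2$. Apply Markov's inequality. ∎

For a positive integer $\omega$, let $U(x)=\omega x^{(1)}\bmod1$, where $x^{(1)}$ is the first coordinate. We identify an arc $B$ of the circle $\mathbb R/\mathbb Z$ with $U^{-1}(B)\subset\Omega$. The volume of this set is the length of the arc, for every $\omega$. Let $\pi_B$ be the uniform law on it. The next statement, a form of Fejér's lemma, says that $U$ is asymptotically an independent coordinate.

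**Lemma 10.** *For fixed arcs $B_1,\dots,B_\nu$ and $h\in L^1(\Omega^\nu)$,*
$$\int h\,d(\pi_{B_1}\otimes\dots\otimes\pi_{B_\nu})\to\int h\,d\!\operatorname{vol}\qquad(\omega\to\infty).$$

*Proof.* The law $\pi_B$ can be coupled with the uniform law so that the two points are within distance $1/\omega$. This proves the claim for continuous $h$. The densities are bounded independently of $\omega$, so approximation in $L^1$ gives the general case. ∎

## B Proofs for Analytic Regime

### B.1 Proof of Lemma 2

Take $N=Mn+1$ independent inputs, with Gram matrix $G$. Put
$$\Theta=G^{-1},\qquad D=\operatorname{diag}(\sqrt{\Theta_{ii}}),\qquad C=D^{-1}\Theta D^{-1}.$$
Consider prediction at $X_i$ from the other $N-1$ points. By block inversion, the weight of point $j$ is $\beta_{ij}=-\Theta_{ij}/\Theta_{ii}$, and the power function is $1/\Theta_{ii}$. Thus $C_{ii}=1$ and, for $i\ne j$,
$$C_{ij}^2=\beta_{ij}\beta_{ji}\le\tfrac12(\beta_{ij}^2+\beta_{ji}^2).$$

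Fix $\theta\in(0,1)$ and let $J=\{i:\sum_{j\ne i}\beta_{ij}^2\le\theta^3\}$. By the hypothesis and exchangeability, $\mathbb E\,\#J^c=o(N)$. The principal submatrix $C_J$ satisfies $\|C_J-I\|_F^2\le\theta^3N$, so it has at most $\theta N$ eigenvalues below $1-\theta$. By interlacing, $C$ has at most $q=\theta N+\#J^c$ such eigenvalues.

Let $A=\{1,\dots,n+1\}$. Interlacing applied to $C^{-1}$ shows that $F=((C^{-1})_A)^{-1}$ also has at most $q$ eigenvalues below $1-\theta$. Hence
$$\operatorname{tr}F\ge(1-\theta)(n+1-q).$$
Since $C^{-1}=DGD$, we have $F_{ii}=((G_A)^{-1})_{ii}/\Theta_{ii}$. This has the law of $p_{Mn}(X)/p_n(X)$. Therefore
$$\liminf_n\mathbb E\frac{p_{Mn}(X)}{p_n(X)}\ge(1-\theta)(1-M\theta).$$
The ratio is at most 1, so letting $\theta\downarrow0$ proves the lemma. ∎

### B.2 Proof of Lemma 3

Let $x_0\in O$ be a Lebesgue point of the density at which the density is positive. For $\|f\|_K\le1$ and $x\in O$, we have $|\partial^\alpha f(x)|^2\le\partial_x^\alpha\partial_{x'}^\alpha K(x,x)$ [19, Corollary 4.36]. By analyticity, after rescaling $K$, there is $A$ such that
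$$|\partial^\alpha f|\le\tfrac12A^{|\alpha|}\alpha!$$
on a neighborhood of $x_0$, for all such $f$ and all $\alpha$.

Let $Q$ be a small cube of side $h$ centered at $x_0$. The Taylor polynomial $q$ of $f$ of degree less than $\ell$ satisfies $\sup_Q|f-q|\le\frac12(dAh)^\ell$. Choose $h$ so small that this is at most $r_\ell=\frac12(32d)^{-\ell}$ for every $\ell\ge1$, and that $P_X(\cdot\mid Q)$ is within $1/4$ of uniform in total variation.

(a) The first claim is the case $\alpha=0$, and it also settles $\ell=0$. The Remez inequality of Brudnyi and Ganzburg [6] states that, for a convex body $Q\subset\mathbb R^d$, a subset $E$ of positive measure, and a polynomial $q$ of degree at most $\ell$,
$$\sup_Q|q|\le\Big(\frac{4d\operatorname{vol}Q}{\operatorname{vol}E}\Big)^\ell\sup_E|q|.$$
In our case $\operatorname{vol}E\ge\operatorname{vol}Q/4$. Hence $\sup_Q|f|\le(16d)^\ell(\sup_E|f|+r_\ell)+r_\ell$, which gives (a).

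(b) Take $\ell=\lceil n^{1/(2d)}\rceil$. The sets $\{x\in Q:q(x)^2>r_\ell^2\}$ with $\deg q<\ell$ form a class of VC dimension at most $(2\ell+1)^d=O(\sqrt n)$. By the Vapnik–Chervonenkis inequality [21], with probability tending to one, every such set of mass at least $P_X(Q)/2$ contains a sample point.

If $f$ vanishes on the sample, the set defined by its Taylor polynomial contains no sample point. So $|f|\le2r_\ell$ on a set $E$ with $P_X(E\mid Q)\ge1/2$. Part (a) gives $\sup_Q|f|\le2^{1-\ell}$. ∎

## C Proofs for Non-Analytic Regime

### C.1 Proof of Lemma 5

(a) We have $S_{K+\rho k}y=u_\rho+\langle c_\rho,\Phi\rangle$, where $(u_\rho,c_\rho)$ minimizes $\rho\|u\|_K^2+|c|^2$ over the affine set of least squares solutions. Let $(u_0,c_0)$ be the two-stage solution. Then
$$|c_0|\le|c_\rho|,\qquad\rho\|u_\rho\|_K^2+|c_\rho|^2\le\rho\|u_0\|_K^2+|c_0|^2 .$$
Thus $\|u_\rho\|_K\le\|u_0\|_K$ and $|c_\rho|\to|c_0|$. By uniqueness, every limit point is $(u_0,c_0)$. In particular, $u_0$ and $c_0$ are linear in $y$.

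(b) Write $\mathbf H=H(\mathbf X,\mathbf X)$ and $\alpha=(G+\rho\mathbf H)^{-1}y$. Since $\frac12I\preceq\mathbf H\preceq\frac32I$, we have $|\rho\alpha|\le2|y|$ and $|G\alpha|\le4|y|$. Using $K(\cdot,\mathbf X)=S_KG$ and $S_K=S_KG^+G$, we obtain
$$S_{K+\rho H}y-S_Ky=-\rho S_KG^+G\alpha-S_K(\mathbf H-I)\rho\alpha+H(\cdot,\mathbf X)\rho\alpha .$$
The three terms have norms at most $4\delta\|S_K\|\|G^+\||y|$, $4\delta\|S_K\||y|$ and $4\delta|y|$. ∎

### C.2 Proof of Theorem 6

**The layer.** Let $W$ be the sum of $V$ and the polynomials of degree at most $1/\varepsilon$. Let $(\varphi_l)$ be an orthonormal basis of $W$ in $L^2(\operatorname{vol})$, and let $\kappa=\sup\sum_l\varphi_l^2$. Then $\sup w^2\le\kappa\|w\|^2$ on $W$. Put
$$\tau=\varepsilon^2/50,\qquad\sigma^2=4\kappa/\varepsilon .$$

Cut the circle into $M$ equal arcs $I_1,\dots,I_M$, called *zones*. Cut $I_r$ into $N_r$ equal arcs, called *buckets*. As in Appendix A, these are also subsets of $\Omega$.

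Let $\psi_B$ be the indicator of the arc $B$, convolved with a smooth probability density on $[-\gamma,\gamma]$ and composed with $U$. The $\psi_B$ form a smooth partition of unity on $\Omega$. They equal the indicators $\mathbf 1_B$ outside a set $\Gamma$ of volume at most $2\gamma\sum_rN_r$. With $\chi_r=\sum_{B\subset I_r}\psi_B$, define
$$k(x,x')=\sum_B\psi_B(x)\psi_B(x')+\frac1T\sum_{r=1}^M\chi_r(x)\chi_r(x')\sum_l\varphi_l(x)\varphi_l(x').$$

The features span the space $F\supset W$ of functions
$$f=\sum_r\chi_rw_r+\sum_Bb_B\psi_B,\qquad w_r\in W,\quad b_B\in\mathbb R.$$
Since $\sum_r\chi_r=1$, the two-stage fit is a least squares fit in $F$ whose parameters, together with some $u\in V$, minimize
$$\sum_Bb_B^2+T\sum_r\|w_r-u\|^2\tag{3}$$
among all least squares fits. In particular, $u$ is the projection of $M^{-1}\sum_rw_r$ onto $V$, so
$$\|u\|^2\le\frac1M\sum_r\|w_r\|^2.\tag{4}$$
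If the sample avoids $\Gamma$, the least squares problem separates over the zones. So does (3) for fixed $u$, and $b_B=0$ for every empty bucket.

The frequency $\omega$ is chosen last. By Lemma 10, we may assume that
$$\tfrac12\|w\|^2\le\int w^2\,d\pi_B\le2\|w\|^2\tag{5}$$
for all $w\in W$ and all buckets $B$. By averaging, the same holds for zones.

**Reduction.** Fix $L\le1/\varepsilon$ and $P\in\mathcal P_L$. Let $v$ be the $L^2(\operatorname{vol})$ projection of $m$ onto $V$, and put
$$g=m-v,\qquad e_i=Y_i-v(X_i),\qquad\|g\|_n^2=\frac1n\sum_ig(X_i)^2.$$
Since $\sup v^2\le\kappa L$, we have $\mathbb E'e_i^2\le\sigma^2$. From now on, $f=S_{K,k}e$, and $u,w_r,b_B$ are its parameters.

We will show that, for every $n\ge n_*$, outside a design event of probability at most $7\tau$, evaluation at the sample is injective on $V$ and
$$\mathbb E'\|f\|^2\le64L\|g\|_n^2+20\tau.\tag{6}$$
Injectivity gives $S_{K,k}\mathbf Y=v+f$, and hence $R_n(S_{K,k})\le2L\,\mathbb E'\|f\|^2+2L\|g\|^2$. Since $\mathbb E\|g\|_n^2\le L\|g\|^2$, it follows that
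$$\mathbb E\min\{1,R_n(S_{K,k})\}\le130L^3\|g\|^2+40\tau/\varepsilon+7\tau\le130L^3\|g\|^2+\varepsilon .$$
This is safety.

The next lemma bounds the ascent in one zone, whatever the number of sample points that share buckets.

**Lemma 11** (Proof in Appendix C.3). *For each $\theta\in(0,1)$ there is $\Lambda(\theta)\ge1$, depending only on $W,\varepsilon,\theta$, such that the following holds once $\omega$ is large enough in terms of these and the arcs. Condition on the buckets containing the sample points, and suppose that $I_r$ has $o\ge\Lambda(\theta)$ occupied buckets. Outside a design event of conditional probability at most $\theta$, if the sample avoids $\Gamma$, then*
$$\mathbb E'\Big[\|w_r\|^2+\frac1o\sum_{B\subset I_r}b_B^2\Big]\le\Lambda(\theta)\Big(1+\frac To\big(1+\mathbb E'\|u\|^2\big)\Big).$$

**Well-sampled spaces.** Let $\mathcal F$ be a space of functions with $\sup h^2\le A\|h\|^2$ for all $h\in\mathcal F$. Its dimension is at most $A$. Put
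$$n(A)=\lceil16A^2/(\varepsilon^2\tau)\rceil .$$
For $n\ge n(A)$, Lemma 9 shows that, with probability at least $1-\tau$,
$$\|h\|^2\le\frac{2L}n|h(\mathbf X)|^2\quad\text{for all }h\in\mathcal F.\tag{7}$$
Let $\Pi$ be the orthogonal projection onto $\{h(\mathbf X):h\in\mathcal F\}$. Then $\mathbb E'|\Pi e|^2\le n\|g\|_n^2+L\dim\mathcal F$, so
$$\frac{8L}n\,\mathbb E'|\Pi e|^2\le8L\|g\|_n^2+\frac\tau2.\tag{8}$$
Every space to which we apply (7) contains $V$, which gives the required injectivity.

We will take $1=N_0\le N_1\le\dots\le N_M$. Let $F_s$ be spanned by all functions $\mathbf 1_{I_r}w$ with $r\le M$ and $w\in W$, together with the indicators of the buckets in zones $r<s$. By (5), $F_s$ admits the constant $A_s=2\kappa MN_{s-1}$.

**Parameters.** We choose them in the following order.

1. Set $n_*=n(\kappa)$, $\Lambda=\Lambda(\tau)$, $M=\lceil8\Lambda/\tau\rceil$, $\Lambda'=\max\{\Lambda,\Lambda(\tau/M)\}$ and $t_0=n(A_1)$.
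2. Take $T\ge20\kappa\sigma^2t_0/(\varepsilon\tau)$.
3. Take integers $t_1,N_1,t_2,N_2,\dots,t_M,N_M,t_{M+1}$, successively, with
$$t_s>\max\Big\{t_{s-1},\ n(4A_s),\ \frac{24MT\Lambda'}{\varepsilon\tau}\Big\},\qquad N_s\ge\max\Big\{N_{s-1},\ \frac{2\sigma^2t_s^2}{\varepsilon\tau}\Big\}.$$
4. Take $\gamma$ so small that $\operatorname{vol}\Gamma\le\min\{1/(16A_{M+1}),\ \varepsilon\tau/t_{M+1}\}$.
5. Take $\omega$ large enough for (5), and for Lemma 11 with $\theta=\tau$ and $\theta=\tau/M$.

Say that two points *collide* if they share a bucket. Among at most $t_s$ points, a collision in zones $r\ge s$ has probability at most $Lt_s^2/N_s\le\tau$. A sample of at most $t_{M+1}$ points meets $\Gamma$ with probability at most $\tau$.

For any $h\in F$ with given parameters, let $h^\sharp$ be obtained by replacing each $\psi_B$ by $\mathbf 1_B$. At each point, both functions are convex combinations of the values $w_r(x)+b_B$ with $B\subset I_r$. By (5), the squares of these values are at most $A_{M+1}\|h^\sharp\|^2$. The choice of $\gamma$ then gives $\|h-h^\sharp\|\le\frac12\|h^\sharp\|$. Consequently
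$$\|h\|\le2\|h^\sharp\|,\qquad\sup h^2\le4A_{M+1}\|h\|^2.\tag{9}$$

**Spikiness.** If $n\le n_0$ points avoid $\Gamma$ and do not collide, then
$$\|k(\mathbf X,\mathbf X)-I\|\le n_0\kappa/T,\qquad\|k(\cdot,X_i)\|\le N_1^{-1/2}+\kappa/T.$$
The excluded designs have volume at most $n_0\operatorname{vol}\Gamma+n_0^2/N_1$. Taking $T$ and $N_1$ large and $\gamma$ small in the order above makes $k$ $(n_0,\delta)$-spiky. This does not affect $n_*$.

It remains to prove (6). We consider three ranges of $n$.

**Range 1: $n_*\le n<t_1$.** Assume that the sample avoids $\Gamma$ and has no collision. Put $h=\sum_r\mathbf 1_{I_r}w_r$. The fit interpolates, and (3) becomes
$$|e-h(\mathbf X)|^2+T\sum_r\|w_r-u\|^2 .$$
Comparison with $u=w_1=\dots=w_M=0$ shows that its minimum is at most $|e|^2$. Hence
$$\mathbb E'\Big\|\sum_Bb_B\mathbf 1_B\Big\|^2\le n\sigma^2/N_1\le\tau.$$

If $n\ge t_0$, use (7) for $F_1$. The inequality $|e-h(\mathbf X)|^2\le|e|^2$ implies $|h(\mathbf X)|\le2|\Pi e|$. Therefore $\|h\|^2\le(8L/n)|\Pi e|^2$.

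If $n<t_0$, use (7) for $V$. The function $z=h-u$ satisfies $\sup z^2\le\kappa|e|^2/T$. Optimizing over $u$ with the differences $w_r-u$ fixed gives $u(\mathbf X)=\Pi(e-z(\mathbf X))$. Therefore
$$\|h\|^2\le2\|u\|^2+2\|z\|^2\le\frac{8L}n|\Pi e|^2+\frac{10L\kappa}T|e|^2 .$$

In both cases, (8) and the choice of $T$ give $\mathbb E'\|h\|^2\le8L\|g\|_n^2+\tau$. Since $f^\sharp=h+\sum_Bb_B\mathbf 1_B$, inequality (9) yields (6). The excluded events have total probability at most $3\tau$.

**Range 2: $t_s\le n<t_{s+1}$ with $1\le s\le M$.** Here the zones before $s$ are well sampled, and the zones after $s$ still act as a ridge. Outside an event of probability $5\tau$, all of the following hold:

- The sample avoids $\Gamma$.
- The first $t_1$ points do not collide, and they satisfy (7) for $F_1$.
- There is no collision in zones $r>s$.
- The whole sample satisfies (7) for $F_s$.

Applying the second item to $\mathbf 1_{I_r}$ shows that every zone has at least $\varepsilon t_1/(2M)\ge4T\Lambda'$ occupied buckets. Apply Lemma 11 to all zones with $\theta=\tau/M$, and to zone $s$ with $\theta=\tau$. This excludes a further event of probability at most $2\tau$.

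By (4),
$$\mathbb E'\|u\|^2\le\Lambda'+\tfrac14(1+\mathbb E'\|u\|^2).$$
The left side is finite because $u$ is linear in $e$. Hence $\mathbb E'\|u\|^2\le3\Lambda'$.

In zone $s$, the bound of Lemma 11 is now at most $2\Lambda$. Using (5) and $o\le N_s$, we obtain
$$\mathbb E'\int_{I_s}(f^\sharp)^2\le\frac4M\,\mathbb E'\Big[\|w_s\|^2+\frac1o\sum_{B\subset I_s}b_B^2\Big]\le\frac{8\Lambda}M\le\tau.\tag{10}$$

Define $h\in F_s$ to equal $f^\sharp$ on zones $r<s$, zero on zone $s$, and $w_r$ on each zone $r>s$. On a zone $r<s$, $h$ is a least squares fit, so its residual sum of squares is at most $\sum_{X_i\in I_r}e_i^2$. On a zone $r>s$, the residuals of $h$ are the coefficients $b_B$. Comparison with $w_r=0$ in (3) bounds their sum of squares by $\sum_{X_i\in I_r}e_i^2+T\|u\|^2$. Summing over all zones gives
$$|e-h(\mathbf X)|^2\le|e|^2+MT\|u\|^2.\tag{11}$$
Expanding the square yields $|h(\mathbf X)|^2\le4|\Pi e|^2+2MT\|u\|^2$. By (7) and (8),
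$$\mathbb E'\|h\|^2\le8L\|g\|_n^2+\frac\tau2+\frac{12LMT\Lambda'}n\le8L\|g\|_n^2+\tau.\tag{12}$$

The rest of $f^\sharp$ is $z=\sum_{r>s}\sum_{B\subset I_r}b_B\mathbf 1_B$. It vanishes if $s=M$. Otherwise (11) gives
$$\mathbb E'\|z\|^2\le\frac{n\sigma^2+3MT\Lambda'}{N_{s+1}}\le\tau.\tag{13}$$
Combining (10), (12) and (13) gives $\mathbb E'\|f^\sharp\|^2\le16L\|g\|_n^2+5\tau$. Then (9) gives (6).

**Range 3: $n\ge t_{M+1}$.** By (9), the smooth space $F$ admits the constant $4A_{M+1}$, so (7) and (8) apply to $F$. Since $f$ is a least squares fit in $F$, we have $f(\mathbf X)=\Pi e$. This gives (6) with probability at least $1-\tau$. The sample is allowed to meet $\Gamma$ in this range. ∎

### C.3 Proof of Lemma 11

Given their buckets, the sample points are independent. A point in $B$ has a density between $\varepsilon^2$ and $\varepsilon^{-2}$ with respect to $\pi_B$. All constants below depend only on $W,\varepsilon,\theta$.

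Let $J$ index the points in $I_r$ that share their bucket with another point, and let $\nu=\#J$. Define $\Delta:W\to\mathbb R^J$ by evaluating $w$ at these points and subtracting the mean within each bucket. If the sample avoids $\Gamma$, the least squares solutions in the zone are exactly the pairs $(w,b)$ such that $w$ minimizes $|e_J-\Delta w|$ and
$$b_B=\operatorname*{mean}_{i:\,X_i\in B}\big(e_i-w(X_i)\big)\quad\text{for every occupied }B.\tag{14}$$

**A bounded least squares solution.** We claim that there is a constant $\Lambda_1$ such that, whenever $\nu>0$,
$$\|\Delta^+\|^2\le\Lambda_1/\nu\tag{15}$$
with conditional probability at least $1-\theta/2$.

Choose at least $\nu/3$ disjoint pairs $(i,i')$, each within one bucket. Then
$$|\Delta w|^2\ge\sum_{(i,i')}\tfrac12\big(w(X_i)-w(X_{i'})\big)^2.$$
The expectation of each summand is the variance of $w$ in the corresponding bucket. If $w$ is orthogonal to the constants, (5) shows that this variance is at least $\varepsilon^2\|w\|^2/2$. Apply Lemma 9 on this subspace, with $A=2\kappa$ and $a=\varepsilon^2/2$. It gives a constant $\nu_0$ such that, for $\nu\ge\nu_0$, with probability at least $1-\theta/2$,
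$$|\Delta w|^2\ge\varepsilon^2\nu\|w\|^2/12\quad\text{for all }w\perp1.$$
Since $\Delta$ annihilates constants, (15) follows for $\nu\ge\nu_0$.

For $\nu<\nu_0$ there are finitely many ways to partition the $\nu$ indices. For each of them, $\|\Delta^+\|$ is a finite measurable function on $\Omega^\nu$, and this function does not depend on the arcs or on $\omega$. Choose $\Lambda_1\ge12/\varepsilon^2$ so large that, for each partition, (15) fails on a set of volume less than $\theta\varepsilon^{2\nu_0}/2$.

There are finitely many tuples of fewer than $\nu_0$ buckets. By Lemma 10, for large $\omega$ the same strict bound holds under every corresponding product of the laws $\pi_B$. The conditional density with respect to that product is at most $\varepsilon^{-2\nu}$. This proves (15).

Let $w^\circ=\Delta^+e_J$, with $w^\circ=0$ if $\nu=0$. Define $b^\circ$ by (14), and by zero on empty buckets. On the event (15),
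$$\mathbb E'\|w^\circ\|^2\le\Lambda_1\sigma^2,\qquad\mathbb E'(b_B^\circ)^2\le2\sigma^2(1+\kappa\Lambda_1).\tag{16}$$

**Comparison with the two-stage fit.** Replacing the parameters of this zone by $(w^\circ,b^\circ)$ preserves the least squares property. Minimality of (3) therefore gives
$$\sum_{B\subset I_r}b_B^2\le\sum_{B\subset I_r}(b_B^\circ)^2+2T\big(\|w^\circ\|^2+\|u\|^2\big).\tag{17}$$

Both $w_r$ and $w^\circ$ minimize $|e_J-\Delta w|$, so $\Delta(w_r-w^\circ)=0$. Thus $w_r-w^\circ$ takes a single value on the sample points of each occupied bucket $B$. By (14), that value is $b_B^\circ-b_B$.

Apply Lemma 9 to the first sample point of each occupied bucket, with $A=\kappa$ and $a=\varepsilon^2/2$. If $o\ge32\kappa^2/(\varepsilon^4\theta)$, then with conditional probability at least $1-\theta/2$,
$$\|w_r-w^\circ\|^2\le\frac4{\varepsilon^2o}\sum_{B\subset I_r}(b_B-b_B^\circ)^2.\tag{18}$$
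Taking $\mathbb E'$ in (17) and (18) and inserting (16) proves the lemma for a sufficiently large constant $\Lambda(\theta)$. ∎
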